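# The complexity of well-posedness for biaffine vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bianchi, Kassay and Pini gave sufficient conditions for the M- and B-well-posedness of concave vector equilibrium problems. We find limits to any sharpening of these conditions by determining the complexity of both properties for rational biaffine bifunctions on products of simplices, ordered by the nonnegative orthant. In this class, scalar problems and vector optimization problems are always well-posed. With two criteria, recognizing well-posedness is coNP-complete, and it stays hard when the solution is unique and known. When the number of criteria is part of the input, it is complete for the class $\forall\exists\mathbb R$, whereas being well-posed with a compact solution set is $\forall\mathbb R$-complete. The main construction also gives ill-posed problems in which all limits of maximizing sequences are doubly exponentially close to the solution set.

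**Keywords** Vector equilibrium problems · Well-posedness · Maximizing sequences · Computational complexity · Theory of the reals

**Mathematics Subject Classification** 49K40 · 90C31 · 68Q17

## 1 Introduction

Consider a compact convex set $D\subset\mathbb R^n$, the cone $K=\mathbb R^m_+$, and a continuous map $f:D\times D\to\mathbb R^m$ vanishing on the diagonal. With $K_0=K\setminus\{0\}$, the vector equilibrium problem asks for a point $x\in D$ such that

$$f(x,y)\notin -K_0\quad\text{for all }y\in D. \tag{VEP}$$

Let $S$ be its solution set, and let $\phi(x)$ be the set of minimal points of $f(x,D)$. Then $x\in S$ exactly when $0\in\phi(x)$.

Bianchi et al. (2009) used the map $\phi$ to define M- and B-well-posedness of (VEP), extending notions that Miglierina and Molho (2003) and Bednarczuk (1994) had studied in vector optimization. Their Theorems 1–3 derive M-well-posedness from concavity, a few auxiliary assumptions, and one strong hypothesis on $\phi$. This hypothesis is either upper Hausdorff continuity with closed values, or an inclusion such as $\phi(x)\subseteq f(x,S)$. The first two theorems concern compact solution sets, while the third allows $S$ to be merely bounded. Their Proposition 4 passes from M- to B-well-posedness under a further hypothesis on $\phi$.

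We ask whether these hypotheses can be relaxed to conditions that are necessary as well as sufficient, and can still be checked on the data. The obstacles already appear in the simplest concave setting, where $f$ is affine in each variable and $D$ is a product of simplices. There, linear programming finds a solution and tests whether a given point is one. For either notion of well-posedness we prove the following.

| Criteria | Question | Complexity |
|---|---|---|
| $m=2$ | Is the problem well-posed? | coNP-complete (Theorem 1) |
| $m$ in the input | Is it well-posed, with $S$ compact? | $\forall\mathbb R$-complete (Theorem 2) |
| $m$ in the input | Is it well-posed? | $\forall\exists\mathbb R$-complete (Theorem 3) |

The first two lower bounds hold for problems with a unique solution that satisfy every assumption of the three theorems of Bianchi et al. (2009), except possibly the one on $\phi$. With three criteria, B-well-posedness is coNP-hard to decide even among M-well-posed problems.

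Other work on well-posed vector problems gives coercivity and scalarization criteria (Deng 2003; Miglierina et al. 2005) and genericity results (Rocca 2021). Our problems are skew-symmetric affine vector variational inequalities. The topology of the solution sets of these, and of monotone affine ones, was studied by Yen and Yao (2011) and Hieu (2018). Hardness is known for several scalar regularity properties, such as coercivity of polynomials (Ahmadi and Zhang 2020) and the Minty condition (Anagnostides et al. 2025). We know of no published complexity bound for the two notions considered here.

The result closest to Theorem 3 is the $\forall\exists\mathbb R$-completeness of the Hausdorff distance problem for semialgebraic sets (Jungeblut et al. 2024; Schaefer and Štefankovič 2024). We borrow from Jungeblut et al. the idea of hiding existential variables at a small scale. Their sets are described by arbitrary polynomial formulas, whereas here all the nonlinearity has to come from biaffine data and the Pareto order.

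Section 2 describes the limits of approximate solutions. Section 3 treats two and three criteria, and Sect. 4 treats compact solution sets. Section 5 contains the main construction and its consequences.

## 2 Biaffine problems

For $z\in\mathbb R^r_+$ we write $|z|=z_1+\dots+z_r$, and we put $\Sigma_r=\{z\in\mathbb R^r_+:|z|\le1\}$. Inequalities between vectors, strict or not, are componentwise. Distances refer to the maximum norm.

**Definition 1** The problem (VEP) is *biaffine* if $D$ is a finite product of simplices $\Sigma_r$ and $f$ is affine in each of its two arguments.

Boxes are allowed as domains, since an affine change of coordinates turns them into products of copies of $\Sigma_1$. In statements about complexity, the coefficients of $f$ are rational and written in binary.

From now on all problems are biaffine. Expanding $f(\frac{x+y}2,\frac{x+y}2)=0$ gives

$$f(x,y)=-f(y,x). \tag{2.1}$$

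The coefficients of the coordinates of $y$ in $f_i(x,y)$ will be called the *slopes* of $f_i$ at $x$. When an affine function is minimized over a product of simplices, every coordinate with a positive slope vanishes at each minimizer.

**Definition 2** (Bianchi et al. 2009) A sequence $\{x_k\}\subset D$ is *maximizing* if $\operatorname{dist}(0,\phi(x_k))\to0$. For $\varepsilon\in K$, let $S(\varepsilon)=\{x\in D:\phi(x)\cap(K-\varepsilon)\ne\emptyset\}$. A problem with $S\neq\emptyset$ is

(i) *M-well-posed* if $\operatorname{dist}(x_k,S)\to0$ along every maximizing sequence;

(ii) *B-well-posed* if $\operatorname{dist}(x_k,S)\to0$ whenever $x_k\in S(\varepsilon_k)$ and $\varepsilon_k\to0$ in $K$.

For $\lambda\in K_0$ put

$$f_\lambda=\sum_i\lambda_if_i,\qquad S_\lambda=\{x\in D:f_\lambda(x,y)\ge0\ \text{for all } y\in D\},\qquad W=\bigcup_{\lambda\in K_0}S_\lambda .$$

Each $S_\lambda$ is nonempty by the minimax theorem. Call $y$ a *reply* to $x$ if it minimizes $f_\lambda(x,\cdot)$ over $D$ for some $\lambda>0$. The minimal points of a polytope are exactly the minimizers of strictly positive linear functionals (Isermann 1974). Hence

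$$\phi(x)=\{f(x,y):y\text{ is a reply to }x\},\qquad S=\bigcup_{\lambda>0}S_\lambda\neq\emptyset. \tag{2.2}$$

Let $\Gamma$ be the closure of the set of pairs $(x,y)$ in which $y$ is a reply to $x$. We define two compact sets:

$$\begin{aligned}
L_M&=\{x:\ f(x,y)=0\text{ for some }y\text{ with }(x,y)\in\Gamma\},\\
L_B&=\{x:\ f(x,y)\ge0\text{ for some }y\text{ with }(x,y)\in\Gamma\}.
\end{aligned}$$

**Proposition 1** *We have $\operatorname{cl}S\subseteq L_M\subseteq L_B\subseteq W$. The problem is M-well-posed if and only if $L_M=\operatorname{cl}S$, and B-well-posed if and only if $L_B=\operatorname{cl}S$.*

*Proof* Every solution is a reply to itself, which gives the first inclusion. The second is clear. If $(x,y)\in\Gamma$, then normalizing the weights and passing to a limit shows that $y$ minimizes $f_\lambda(x,\cdot)$ for some $\lambda\in K_0$. If also $f(x,y)\ge0$, then $x\in S_\lambda$. This is the third inclusion.

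By (2.2), $\{x_k\}$ is maximizing exactly when $f(x_k,y_k)\to0$ for suitable replies $y_k$. Likewise, $x_k\in S(\varepsilon_k)$ for some $\varepsilon_k\to0$ exactly when the negative part of $f(x_k,y_k)$ tends to $0$ for suitable replies. So $L_M$ and $L_B$ are the sets of cluster points of these two kinds of sequences. The equivalences follow from the compactness of $D$. □

*Remark 1* If $m=1$, then $W=S$. If $f(x,y)=F(y)-F(x)$ with $F$ affine, then $S$ is a finite union of faces of $D$ and $\Gamma=D\times S$, whence $L_B=S$. So scalar problems and vector optimization problems in our class are well-posed in both senses.

Several of our problems will have $m\ge2$ and satisfy

$$f_1(0,y)\ge0\quad\text{and}\quad f_i(0,y)>0\ \ (i\ge2)\qquad\text{for all }y\in D\setminus\{0\}. \tag{U}$$

By (2.1), in this case $S_\lambda=\{0\}$ unless $\lambda$ is a multiple of the first unit vector $e_1$. Thus (U) implies

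$$S=\{0\},\qquad W=S_{e_1}. \tag{2.3}$$

Under (U), Theorems 1–3 of Bianchi et al. (2009) each lack at most one hypothesis. Indeed, $S$ is compact, and $f$ is continuous, bounded and concave in $x$. Their pseudomonotonicity condition follows from (2.1), and $f(0,y)$ and $f(y,0)$ are nonzero for $y\ne0$. What remains is the hypothesis on $\phi$, labelled (ii), (ii′) and (ii) respectively. It cannot simply be omitted.

*Example 1* On $D=[0,1]^2$ let

$$f(x,y)=\bigl(y_2(1-2x_1)-x_2(1-2y_1),\ |y|-|x|\bigr).$$

Condition (U) holds. At the point $(\frac12+\frac1k,0)$, $k\ge2$, the weight $\lambda=(1,\frac2k)$ gives the slopes $(\frac2k,0)$. So $(0,\frac12)$ is a reply, and its value is $(-\frac1k,-\frac1k)$. We obtain a maximizing sequence that tends to $(\frac12,0)$, although $S=\{0\}$.

## 3 Two and three criteria

In Example 1, an arbitrarily small displacement of $x$ changes its replies. In higher dimension, such a displacement can encode an ordering of the vertices of a graph.

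**Theorem 1**

(i) *For biaffine problems with two criteria, M- and B-well-posedness are equivalent, and deciding them is coNP-complete. Hardness persists for problems on a cube that satisfy* (U).

(ii) *For biaffine problems with three criteria, deciding B-well-posedness is coNP-hard, even among M-well-posed problems on a cube that satisfy* (U).

*Proof* We first prove the two lower bounds, and then the rest of (i).

**1. The reduction.** Let $(V,E)$ be a directed graph without loops, and let $\theta\ge1$ be an integer. Deciding whether $E$ has an acyclic subset of at least $\theta$ arcs is NP-complete, since this is the feedback arc set problem (Karp 1972). On $D=[0,1]\times[0,1]^E\times[0,1]^V$ write $x=(v,z,d)$ and $y=(v',z',d')$. Put

$$h(x,y)=\sum_{(i,j)\in E}z'_{ij}(1-v+d_i-d_j)+(1+\operatorname{card}E)\,|d'|,$$

and define

$$\begin{aligned}
f_1(x,y)&=h(x,y)-h(y,x),\\
f_2(x,y)&=\theta(v'-v)+|z'|-|z|+|d'|-|d|,\\
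f_3(x,y)&=f_2(x,y)-\tfrac12(v'-v).
\end{aligned}$$

We treat the problems $(f_1,f_2)$ and $(f_1,f_2,f_3)$ together. Both satisfy (U), and all slopes of $f_2$ and $f_3$ are positive. The slopes of $f_1$ are

$$|z|\ \text{ for }v',\qquad 1-v+d_i-d_j\ \text{ for }z'_{ij},\qquad\text{at least }1\ \text{ for }d'_i .$$

A point $x\in S_{e_1}$ minimizes $f_1(x,\cdot)$, so it has $d=0$. If it had $z\ne0$, then $v=0$, and all the slopes for $z'$ would equal $1$, forcing $z=0$. By (2.3), every point of $L_B$ therefore has the form $(v,0,0)$.

Every reply to any point has $v'=0$ and $d'=0$. Moreover, $z'_{ij}>0$ requires $1-v+d_i-d_j<0$, and hence $d_i<d_j$. So the support of $z'$ is acyclic. Passing to limits, we see that if $x=(v,0,0)$ and $(x,y)\in\Gamma$, then $y=(0,z',0)$, the support of $z'$ is acyclic, and $z'=0$ unless $v=1$. For such a pair,

$$f_2(x,y)=|z'|-\theta v,\qquad f_3(x,y)=f_2(x,y)+\tfrac v2 . \tag{3.1}$$

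Consequently, if $L_B\ne\{0\}$, there is an acyclic set of at least $\theta$ arcs. For three criteria, (3.1) also shows that $L_M=\{0\}$ for every graph.

Conversely, suppose that such an acyclic set exists. A topological ordering provides $d\in[0,1]^V$ with $d_j-d_i>0$ on all its arcs. Choose $\theta$ arcs of $E$ with the largest values of $d_j-d_i$. Let $z'$ be their indicator vector, and let $c>0$ be the smallest of these $\theta$ values.

At $x_k=(1,0,d/k)$, give weight $1$ to $f_1$ and positive weights of total $c/k$ to the remaining criteria. The slope for $z'_{ij}$ is then $(c-d_j+d_i)/k$. It is nonpositive on the chosen arcs and nonnegative on the others. Thus $y=(0,z',0)$ is a reply to every $x_k$. At the limit $x=(1,0,0)$ we have $f_1(x,y)=f_2(x,y)=0$ and $f_3(x,y)=\frac12$. So $x\in L_M$ for two criteria, and $x\in L_B$ for three. Proposition 1 now gives both lower bounds.

**2. The limit sets for $m=2$.** Consider an arbitrary biaffine problem with two criteria. Since $W=S\cup S_{e_1}\cup S_{e_2}$, by symmetry it suffices to study $S_{e_1}$.

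The *pattern* of a point lists, for $i=1,2$, the signs of the slopes of $f_i$ at that point and the signs of their pairwise differences. Let $D_\sigma$ be the set of points with pattern $\sigma$. It is described by linear equations and inequalities. If it is nonempty, its closure is obtained by relaxing the strict inequalities. From $\sigma$ one reads off, simplex by simplex, a vertex $y_\sigma$ of $D$ that minimizes $(f_1(x,\cdot),f_2(x,\cdot))$ lexicographically for every $x\in D_\sigma$. Define the polytopes

$$P_\sigma=\{x\in\operatorname{cl}D_\sigma: f(x,y_\sigma)\ge0\}.$$

We claim that

$$L_M\cap S_{e_1}=L_B\cap S_{e_1}=\bigcup_\sigma P_\sigma. \tag{3.2}$$

Let $x\in L_B\cap S_{e_1}$. Take $x_k\to x$ and replies $y_k$ with $\lim f(x_k,y_k)\ge0$. We may assume that all $x_k$ have the same pattern $\sigma$. Since $f_1(x_k,y_\sigma)\le f_1(x_k,y_k)$ and $f(x_k,y_k)$ is minimal, we have $f_2(x_k,y_\sigma)\ge f_2(x_k,y_k)$. Thus $f_2(x,y_\sigma)\ge0$. Also $f_1(x,y_\sigma)\ge0$, because $x\in S_{e_1}$. So $x\in P_\sigma$.

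Now let $x\in P_\sigma$, and take $x_k\in D_\sigma$ tending to $x$. The vertex $y_\sigma$ minimizes $f_1(x,\cdot)$, so $x\in S_{e_1}$ and $f_1(x,y_\sigma)=0$. The points $p_k=f(x_k,y_\sigma)\in\phi(x_k)$ therefore satisfy $p_{k,1}\to0$ and $\lim p_{k,2}\ge0$.

If $p_{k,2}\le0$, put $u_k=p_k$. Otherwise, use the fact that the minimal set of a convex polygon is connected. As $\phi(x_k)$ contains both $p_k$ and a point of $-K$, it contains a point $u_k$ with $u_{k,2}=0$. Here $p_{k,1}\le u_{k,1}\le0$, since $u_k$ is minimal and $0\in f(x_k,D)$. The resulting sequence $u_k\in\phi(x_k)$ tends to $0$, so $x\in L_M$. This proves (3.2), and with it $L_M=L_B$.

**3. Testing membership in $\operatorname{cl}S$.** Write $S^t=S_{(1-t,t)}$ and $\Delta_x(t)=\operatorname{dist}(x,S^t)$. The function $\Delta_x$ is bounded and semialgebraic, so it has a limit as $t\downarrow0$. For $x\in S^0=S_{e_1}$ we claim that

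$$x\in\operatorname{cl}S\iff\lim_{t\downarrow0}\Delta_x(t)=0. \tag{3.3}$$

Only the forward implication needs proof. Let $x_k\in S^{t_k}$ tend to $x$, with $0<t_k<1$ and $t_k\to t^*$. If $t^*=0$, the limit in (3.3) is $0$. If $t^*>0$, then $x\in S^0\cap S^{t^*}\subseteq S^t$ for all $t\in[0,t^*]$, and the limit is again $0$. Since $\Delta_x(t)$ is convex in $x$, (3.3) shows that $S_{e_1}\cap\operatorname{cl}S$ is convex.

For rational $x$, the limit can be computed in polynomial time by the method of asymptotic linear programming (cf. Jeroslow 1973). Let $\lambda=(1-t,t)$. A point $z\in D$ lies in $S^t$ exactly when there are numbers $c_j\le0$, one for each factor of $D$, such that $f_\lambda(z,0)+\sum_jc_j\ge0$ and $c_j$ is at most every slope of $f_\lambda$ at $z$ in the $j$th factor. Hence $\Delta_x(t)$ is the value of a linear program whose data are affine in $t$.

Write this program in standard form. All minors of its data are polynomials in $t$ of polynomially bounded degree and bit size. By Cauchy's root bound, their signs are constant on an interval $(0,t_0]$, where $t_0$ is an explicit rational of polynomial bit size. An optimal basis at $t_0$ stays optimal on that interval. It expresses $\Delta_x$ there as a quotient of two determinants, from which the limit is read off.

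**4. The certificate.** By steps 2 and 3, the problem is ill-posed exactly when, for one of the two orderings of the criteria, some $P_\sigma$ has a vertex outside $\operatorname{cl}S$. The ordering, the pattern and the vertex have polynomial size. One checks $D_\sigma\ne\emptyset$ by linear programming, membership in $P_\sigma$ by substitution, and nonmembership in $\operatorname{cl}S$ by (3.3). So well-posedness is in coNP. □

Repeating a criterion changes none of $S$, $L_M$ and $L_B$. The two lower bounds therefore hold for every larger fixed $m$ as well.

## 4 Compact solution sets and well-posedness

We now let $m$ be part of the input. The classes $\exists\mathbb R$, $\forall\mathbb R$, $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the decision problems that reduce in polynomial time to the truth of first-order sentences over the reals with the indicated quantifier blocks. One has $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\forall\exists\mathbb R$, and the last class also contains $\Pi_2^p$. We need two known facts.

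**(F1)** *Given integer polynomials $g_1,\dots,g_r$ of degree at most two, it is $\forall\exists\mathbb R$-complete to decide whether*

$$\forall\alpha\in[-1,1]^q\ \ \exists b\in[-1,1]^l:\quad g_1(\alpha,b)=\dots=g_r(\alpha,b)=0. \tag{4.1}$$

*For $q=0$ the problem is $\exists\mathbb R$-complete.*

Schaefer and Štefankovič (2024, Corollary 1.3) prove this with a negation-free combination of nonstrict inequalities in place of the equations. To reach the form (4.1), replace each atom $g\ge0$ by the term $(g-Mb^2)^2$, where $b$ is a new variable and $M$ bounds the modulus of $g$ on the cube. Replace conjunctions by sums and disjunctions by products, and require the result to vanish. Finally, introduce a variable for each subterm divided by a bound on its modulus.

**(F2)** *For each fixed number of quantifier blocks there is a polynomial $Q$ such that every prenex formula of length $\ell$, with integer coefficients and one free variable, has a constant truth value on $(0,2^{-2^{Q(\ell)}}]$.*

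This follows from the degree and bit-size bounds for quantifier elimination (Basu et al. 2006, Theorem 14.16) and Cauchy's root bound.

The next proposition gives the upper bounds. It removes quantifiers over small parameters in a standard way; compare Bürgisser and Cucker (2009), Jungeblut et al. (2024), and Schaefer and Štefankovič (2024).

**Proposition 2** *Let $L$ denote $L_M$ or $L_B$. Deciding whether $L\subseteq\operatorname{cl}S$ is in $\forall\exists\mathbb R$, and deciding whether $L\subseteq S$ is in $\forall\mathbb R$. If $L\not\subseteq\operatorname{cl}S$ and the input has length $\ell$, then some point of $L$ has distance at least $2^{-2^{\operatorname{poly}(\ell)}}$ from $S$.*

*Proof* Let $\mathbf 1=(1,\dots,1)$. For $\delta>0$, let $A_\delta$ be the set of points $x$ having a reply $y$ with $\|f(x,y)\|_\infty\le\delta$ if $L=L_M$, or with $f(x,y)\ge-\delta\mathbf 1$ if $L=L_B$. Then $L=\bigcap_{\delta>0}\operatorname{cl}A_\delta$.

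A point $y$ minimizes $f_\lambda(x,\cdot)$ exactly when moving one block of $y$ to a vertex of its simplex never lowers the value. So $A_\delta$ and $S$ are described by existential formulas of polynomial length. Consider the statements

$$\begin{aligned}
\Psi_1(\eta,\delta):&\quad\text{for each }x\in A_\delta\text{ there is }z\in S\text{ with }\|x-z\|_\infty\le\eta;\\
\Psi_2(\eta,\delta):&\quad\text{no }x\in A_\delta,\ y\in D\text{ satisfy }f(x,y)\le\delta\mathbf 1\text{ and }\textstyle\sum_if_i(x,y)\le-\eta .
\end{aligned}$$

The first is a $\forall\exists$ formula and the second is universal. By compactness, the sentence $\forall\eta>0\ \exists\delta>0\ \Psi_j(\eta,\delta)$ expresses $L\subseteq\operatorname{cl}S$ for $j=1$, and $L\subseteq S$ for $j=2$.

Both statements remain true when $\eta$ increases or $\delta$ decreases. By (F2), applied to $\exists\delta>0\ \Psi_j(\eta,\delta)$, it suffices to test one value $\eta_0=2^{-2^{\operatorname{poly}(\ell)}}$. This number is defined by polynomially many squarings, starting from $\frac12$. Thus $\Psi_j(\eta_0,\delta)$ is a formula of polynomial length in $\delta$. A second application of (F2) lets us fix $\delta=\delta_0$ in the same way.

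The variables of the two squaring chains are uniquely determined, so they can join the universal block. This proves both membership claims. If $L\not\subseteq\operatorname{cl}S$, then $\Psi_1(\eta_0,\delta)$ fails for every $\delta>0$, and compactness gives the last assertion. □

By Proposition 1, the inclusion $L_M\subseteq S$ means that the problem is M-well-posed and $S$ is compact. This is the situation in Theorems 1 and 2 of Bianchi et al. (2009); in the first of these, $S$ is closed because $\phi$ has a closed graph.

**Theorem 2** *When $m$ is part of the input, it is $\forall\mathbb R$-complete to decide whether a biaffine problem is M-well-posed and has a compact solution set. The same holds for B-well-posedness. In both cases hardness persists under* (U).

*Proof* Membership is Proposition 2. For hardness, start from (4.1) with $q=0$, and put $N=2l$. The cube $[-1,1]^l$ is parametrized by

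$$b_j=l(u_j-u_{l+j}),\qquad u\ge0,\qquad u_j+u_{l+j}=1/l .$$

Introduce a copy $z$ of $u$. On the set $|u|=|z|=1$, the equations $z=u$, $u_j+u_{l+j}=1/l$ and $g_i=0$ can all be made bilinear. To do so, take one factor of each quadratic monomial from $z$, and multiply terms of lower degree by $|u|$, $|z|$ or both. We obtain bilinear forms $\beta_i$ such that (4.1) holds exactly when the system

$$u,z\ge0,\qquad |u|=|z|=1,\qquad\beta_i(u,z)=0\ \text{ for all }i \tag{4.2}$$

is solvable. Scale the forms so that their coefficients have modulus at most $\frac12$.

On $D=\Sigma_N\times\Sigma_N\times[0,1]$ write $x=(u,z,d)$ and $y=(u',z',d')$. Put $h(x,y)=|z'|(1-|u|-d)+d'$, and take the criteria

$$f_1(x,y)=h(x,y)-h(y,x),\qquad f_i^\pm(x,y)=|y|-|x|\pm\bigl(\beta_i(u,z')-\beta_i(u',z)\bigr).$$

Condition (U) holds, and all slopes of the $f_i^\pm$ are at least $\frac12$. The slopes of $f_1$ are $|z|$ for $u'_j$, $1-|u|-d$ for $z'_j$, and $1+|z|$ for $d'$. As in the proof of Theorem 1, every point of $L_B$ has the form $x=(u,0,0)$. For such a point, $(x,y)\in\Gamma$ forces $y=(0,z',0)$, with $z'=0$ unless $|u|=1$.

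For such a pair, the inequalities $f_i^\pm(x,y)\ge0$ read

$$|z'|-|u|\ge\pm\beta_i(u,z').$$

If they hold with $u\ne0$, then $z'\ne0$, and so $|u|=1$. It follows that $|z'|=1$ and $\beta_i(u,z')=0$ for all $i$. Thus $L_B=\{0\}$ when (4.2) has no solution.

Conversely, let $(u,z')$ solve (4.2). At $x_k=(u,0,1/k)$, give weight $1$ to $f_1$ and equal weights of total $1/k$ to the other criteria. The terms containing the $\beta_i$ cancel. All slopes for $z'$ vanish and the other slopes are positive, so $y=(0,z',0)$ is a reply. Since $f((u,0,0),y)=0$, the nonzero point $(u,0,0)$ belongs to $L_M$.

Hence the problem is well-posed, in either sense, exactly when (4.1) is false. □

## 5 Bounded solution sets and well-posedness

When $S$ need not be closed, one must also decide which points are limits of solutions. The next construction makes this question as general as projecting an algebraic set. A point of the algebraic set is encoded in the direction along which the weights approach a vertex of the weight simplex. Only its projection survives in the limit.

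**Proposition 3** *Let $p\ge0$ be a polynomial on $\mathbb R^N$ whose zero set $Z$ lies in $[-1,1]^N$. Let $q$ be even, with $2\le q\le N$. Denote by $\pi$ the projection onto the first $q$ coordinates, and put $I=[-1,1]^q$. There is a biaffine problem with $2N+1$ criteria on a box*

$$D=I\times[-\rho,\rho]^\nu\times[-\rho,\rho]^\nu\times[0,1]$$

*such that, with $T=I\times\{0\}\times\{0\}\times[0,1]$:*

(i) $L_M=L_B=\operatorname{cl}S\cup T$;

(ii) *a point $(\alpha,0,0,v)\in T$ lies in $\operatorname{cl}S$ if $v=0$ or $\alpha\in\pi(Z)$;*

(iii) *if $\alpha\in\operatorname{int}I$, $v>0$ and $(\alpha,0,0,v)\in\operatorname{cl}S$, then $\alpha\in\pi(Z)$.*

*If $p$ has integer coefficients and degree at most four, the problem can be computed in polynomial time, with $\nu$ equal to three times the number of monomials of $p$.*

*Proof* **1. Linearization of $p$.** Write $\tau=(\tau_0,\dots,\tau_N)=(t,\zeta)$, and let

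$$C=\{(t,\zeta)\in\mathbb R\times\mathbb R^N:\ \|\zeta\|_1\le(N+1)t,\ t\le1\}.$$

The $2N+1$ vertices of this polytope are $0$ and the points $(1,\pm(N+1)e_j)$. Fix an integer $\kappa\ge\max(2,\deg p)$, taking $\kappa=4$ if $\deg p\le4$. Homogenize $p$:

$$\tilde p(\tau)=t^\kappa p(\zeta/t)=\sum_\gamma c_\gamma\,\tau_{\gamma_1}\cdots\tau_{\gamma_\kappa},$$

where $\gamma$ runs over the monomials. Then $\tilde p\ge0$ on $C$.

We evaluate each monomial by a triangular linear system, a device familiar from Valiant (1979). Let $w\in\mathbb R^\nu$ have coordinates $w_{\gamma,j}$ for $1\le j\le\kappa-1$. With the convention $w_{\gamma,0}=1$, define

$$R_\tau(w)_{\gamma,j}=w_{\gamma,j}-\tau_{\gamma_j}w_{\gamma,j-1},\qquad H_\tau(w)=\sum_\gamma c_\gamma\tau_{\gamma_\kappa}w_{\gamma,\kappa-1}.$$

Both maps are affine in $w$ and affine in $\tau$, and $H_\tau(0)=0$. Put

$$\bar w(\tau)_{\gamma,j}=\tau_{\gamma_1}\cdots\tau_{\gamma_j},\qquad\bar s(\tau)_{\gamma,j}=c_\gamma\tau_{\gamma_{j+1}}\cdots\tau_{\gamma_\kappa}.$$

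These vectors are continuous in $\tau$ and vanish at $\tau=0$. The map $R_\tau$ is an affine bijection of $\mathbb R^\nu$ whose zero is $\bar w(\tau)$. A telescoping sum gives

$$H_\tau(w)=\tilde p(\tau)+\langle\bar s(\tau),R_\tau(w)\rangle. \tag{5.1}$$

Let $\rho=1+(N+1)^\kappa\max(1,\|c\|_\infty)$, where $c=(c_\gamma)$. For $\tau\in C$, both $\bar w(\tau)$ and $\bar s(\tau)$ lie in $(-\rho,\rho)^\nu$.

**2. The problem.** Define

$$\Lambda_\tau(w;s,v)=\langle s,R_\tau(w)\rangle-vH_\tau(w).$$

By (5.1),

$$\Lambda_\tau(w;s,v)=\langle s-v\bar s(\tau),R_\tau(w)\rangle-v\tilde p(\tau). \tag{5.2}$$

Let $J$ be the skew-symmetric map $J\alpha=(-\alpha_2,\alpha_1,\dots,-\alpha_q,\alpha_{q-1})$. For $x=(\alpha,w,s,v)$ and $y=(\alpha',w',s',v')$ in $D$, put

$$G_\tau(x,y)=\langle J(t\alpha-\pi\zeta),\alpha'-\alpha\rangle+\Lambda_\tau(w';s,v)-\Lambda_\tau(w;s',v').$$

This function vanishes on the diagonal. It is biaffine in $(x,y)$, because $\langle J\alpha,\alpha\rangle=0$, and it is affine in $\tau$. The criteria of our problem are the functions $G_\tau$ at the vertices of $C$.

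The functions $f_\lambda$ with $|\lambda|=1$ are exactly the $G_\tau$ with $\tau\in C$, and the strictly positive weights are mapped onto $\operatorname{int}C$. Write $S[\tau]$ for the solution set of the scalar problem $G_\tau$. Then

$$S=\bigcup_{\tau\in\operatorname{int}C}S[\tau],\qquad W=\bigcup_{\tau\in C}S[\tau].$$

**3. The scalar problems.** We show that

$$S[\tau]=I_\tau\times\{(\bar w(\tau),v\bar s(\tau),v):\ v\in[0,1],\ v\tilde p(\tau)=0\}, \tag{5.3}$$

where

$$I_\tau=\{\alpha\in I:\ \langle J(t\alpha-\pi\zeta),\alpha'-\alpha\rangle\ge0\ \text{ for all }\alpha'\in I\}.$$

We can vary $\alpha'$ and $(w',s',v')$ separately. So $x\in S[\tau]$ exactly when $\alpha\in I_\tau$ and

$$\min_{w'}\Lambda_\tau(w';s,v)\ \ge\ \max_{s',v'}\Lambda_\tau(w;s',v'). \tag{5.4}$$

The image of $[-\rho,\rho]^\nu$ under $R_\tau$ is a neighbourhood of $0$. By (5.2), the left side of (5.4) is therefore at most $-v\tilde p(\tau)\le0$. It equals $0$ exactly when $s=v\bar s(\tau)$ and $v\tilde p(\tau)=0$. Taking $v'=0$ shows that the right side is at least $\rho\|R_\tau(w)\|_1\ge0$. By (5.2), it equals $0$ exactly when $w=\bar w(\tau)$. This proves (5.3). In particular, $S[0]=T$.

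Every other point of $C$ has the form $\tau=t(1,\mu)$ with $0<t\le1$ and $\|\mu\|_1\le N+1$. For such a point, $I_\tau$ has three properties.

(a) If $\pi\mu\in I$, then $\pi\mu\in I_\tau$.

(b) If $\alpha\in I_\tau\cap\operatorname{int}I$, then $\alpha=\pi\mu$.

(c) For a given $\alpha\in I$, membership in $I_\tau$ depends only on the signs of $\alpha_j-\mu_j$, $j\le q$.

Property (a) is immediate, and (b) holds because $J$ is invertible. For (c), note that minimality of a linear function at a given point of a box depends only on the signs of its coefficients.

**4. The inclusion $W\subseteq\operatorname{cl}S\cup T$.** Let $x=(\alpha,w,s,v)\in S[\tau]$, where $\tau=t(1,\mu)$ and $t>0$. Obtain $\mu^\circ$ by truncating each coordinate of $\mu$ to $[-1,1]$. For $0<\eta<1$ put

$$\mu^\eta=(1-\eta)\mu+\eta\mu^\circ,\qquad\tau^\eta=(1-\eta)\,t\,(1,\mu^\eta).$$

Since $\|\mu^\circ\|_1\le N$, we have $\tau^\eta\in\operatorname{int}C$.

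The coordinates of $\mu$ that lie in $[-1,1]$ do not move. The others stay outside this interval, on the same side. So $\alpha\in I_{\tau^\eta}$ by (c). If $v>0$, then $\mu\in Z\subseteq[-1,1]^N$, which gives $\mu^\eta=\mu$ and $\tilde p(\tau^\eta)=0$. By (5.3), in all cases

$$(\alpha,\bar w(\tau^\eta),v\bar s(\tau^\eta),v)\in S .$$

These points tend to $x$ as $\eta\downarrow0$.

**5. The points of $T$.** Let $x=(\alpha,0,0,v)\in T$, and choose any $\mu\in[-1,1]^N$ with $\pi\mu=\alpha$. For $0<t<1$ the point $\tau=t(1,\mu)$ lies in $\operatorname{int}C$, and

$$x_t=(\alpha,\bar w(\tau),v\bar s(\tau),v)\longrightarrow x\qquad(t\downarrow0).$$

By (5.2),

$$G_\tau(x_t,y)=(v'-v)\,\tilde p(\tau)\qquad\text{for all }y\in D .$$

Hence $y^\circ=(\alpha,0,0,0)$ is a reply to $x_t$. For every $\tau'\in C$ we have $G_{\tau'}(x,y^\circ)=-vH_{\tau'}(0)=0$, so $f(x,y^\circ)=0$. Thus $T\subseteq L_M$. Together with step 4 and Proposition 1, this proves (i).

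If $v=0$, or if $\mu$ can be chosen in $Z$, then $x_t\in S$ by (5.3) and (a). This proves (ii).

For (iii), take solutions $(\alpha_k,w_k,s_k,v_k)\in S[t_k(1,\mu_k)]$, with $t_k>0$, that converge to $x$. Eventually $v_k>0$ and $\alpha_k\in\operatorname{int}I$. Then $\mu_k\in Z$ by (5.3), and $\alpha_k=\pi\mu_k$ by (b). As $Z$ is compact, $\alpha\in\pi(Z)$.

The assertions on size and computing time are clear from the explicit formulas. □

**Theorem 3** *When $m$ is part of the input, deciding whether a biaffine problem is M-well-posed is $\forall\exists\mathbb R$-complete, and so is deciding whether it is B-well-posed. Hardness persists when $D$ is a cube.*

*Proof* Membership is Proposition 2. Given (4.1), we may add unused variables so that $q$ is even and positive. Write $\xi=(\alpha,b)$, take a second vector $\xi'$ of the same length, and put

$$p(\xi,\xi')=\sum_ig_i(\xi)^2+\sum_j\bigl(\xi_j^2+(\xi'_j)^2-1\bigr)^2. \tag{5.5}$$

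This is a nonnegative quartic whose zeros lie in $[-1,1]^N$, where $N=2(q+l)$. The sentence (4.1) says that $\pi(Z)=I$.

By part (i) of Proposition 3, the associated problem is well-posed, in either sense, exactly when $T\subseteq\operatorname{cl}S$. By part (ii), this holds if $\pi(Z)=I$. Conversely, if it holds, part (iii) gives $\operatorname{int}I\subseteq\pi(Z)$, and then $\pi(Z)=I$ by compactness. Rescaling the box to the unit cube completes the reduction. □

The construction also has consequences that need no complexity assumption. The set $L_M\setminus\operatorname{cl}S$ of false limits, which a well-posedness theorem has to exclude, can be very complicated or very thin.

**Corollary 1**

(i) *Let $q\geq2$ be even, and let $U\subset\mathbb R^q$ be bounded, open and semialgebraic. For some biaffine problem with real coefficients, $L_M\setminus\operatorname{cl}S=L_B\setminus\operatorname{cl}S$ is an affine copy of $U\times(0,1]$.*

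(ii) *For each $r\ge1$ there is a biaffine problem on a box, with $O(r)$ variables and criteria and with integer data bounded by a polynomial in $r$, which is neither M- nor B-well-posed, although*

$$\operatorname{dist}(x,S)\le2^{-2^r}\qquad\text{for all }x\in L_B.$$

*Proof* (i) Rescale so that $U\subseteq\operatorname{int}I$. A closed semialgebraic set is a finite union of sets defined by nonstrict polynomial inequalities (Bochnak et al. 1998, Theorem 2.7.2). So we can write

$$I\setminus U=\bigcup_i\{\alpha\in I:\ g_{ij}(\alpha)\ge0,\ j=1,\dots,l\},$$

with $g_{ij}\le1$ on $I$. In (5.5), replace the first sum by $\prod_i\sum_j(g_{ij}(\alpha)-b_j^2)^2$. Then $\pi(Z)=I\setminus U$. Proposition 3 shows that the false limits form the set $U\times\{0\}\times\{0\}\times(0,1]$.

(ii) Use (5.5) with $q=2$ and the polynomials

$$2b_0-1,\qquad b_j-b_{j-1}^2\ \ (1\le j\le r),\qquad\alpha_1^2-b_r^2-b_{r+1}^2 .$$

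Then $p$ has $O(r)$ variables and monomials, and its coefficients are $O(r)$. The set $\pi(Z)$ is $I$ with the strip $-2^{-2^r}<\alpha_1<2^{-2^r}$ removed. Proposition 3 gives the claim. □

By the last assertion of Proposition 2, a doubly exponential scale is the worst that can occur in (ii).

We end by stating what the three theorems imply for the results of Bianchi et al. (2009). Call a condition on the data *certifiable* if it belongs to NP. This covers every condition that can be established by exhibiting rational constants, points or multipliers of polynomial size and then running a polynomial-time test.

**Corollary 2**

(i) *Unless $\mathrm{NP}=\mathrm{coNP}$, the hypothesis on $\phi$ in Theorems 1–3 of Bianchi et al. (2009) cannot be replaced by a certifiable condition that is necessary and sufficient for the conclusion, even for biaffine problems with two criteria and a unique solution. The same holds for the hypothesis on $\phi$ in their Proposition 4, with three criteria.*

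(ii) *Unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, neither M- nor B-well-posedness of biaffine problems with arbitrarily many criteria is equivalent to an $\exists\forall$ sentence over the reals computable from the data in polynomial time.*

*Proof* A condition as in (i) would place a coNP-hard problem in NP, by Theorem 1 and the discussion of (U). A sentence as in (ii) would give $\forall\exists\mathbb R\subseteq\exists\forall\mathbb R$ by Theorem 3, and equality follows by taking complements. □

Part (ii) covers criteria of the familiar form "there are constants such that certain polynomial inequalities hold at all points". By Theorem 2, well-posedness together with compactness of $S$ does have such a description, and even a purely universal one. The obstruction in (ii) thus comes from the nonclosed solution sets admitted by the third theorem of Bianchi et al. (2009).

For a fixed number $m\ge3$ of criteria we have proved coNP-hardness, but we have not determined the exact complexity.
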